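# DIMENSION-FREE RATES FOR THE INEXACT PROXIMAL POINT ALGORITHM AT SINGULAR MINIMIZERS OF FOURTH-ORDER GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu proposed an inexact proximal point algorithm (PPA) as a linearly convergent scheme for convex functions with singular Hessian matrices. The hypotheses of that application, however, force the Hessian to be nonsingular at the solution. We determine which dimension-free rates are possible for convex functions with a Lipschitz third derivative, fourth-order growth, and a gap between zero and the rest of the Hessian spectrum at the minimizer. On this class, every deterministic first-order method needs order $\log^2(1/\varepsilon)$ gradients in the worst case. Zhu's scheme attains this order with one exact line search per subproblem and one explicit sequence of proximal parameters.

If the fourth derivative is also Hölder continuous, a different first-order method converges linearly at a dimension-free rate. The steepest descent version of Zhu's scheme still needs order $\log^2(1/\varepsilon)$ steps in the worst case, whatever its parameters, already on quartic polynomials.

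**Keywords.** Convex programming, proximal point algorithm, singular Hessian matrix, fourth-order growth, lower complexity bound.

## 1. Introduction.

Let $\mathcal H$ be $\mathbb R^n$ or $\ell^2$, with norm $|\cdot|$, and let $f:\mathcal H\to\mathbb R$ be smooth and convex. We study the problem

$$(\mathcal P)\qquad \text{minimize } f(x)\text{ over all }x\in\mathcal H$$

when the Hessian may be singular on the solution set $\bar X$. Write $f^*$ for the optimal value. The proximal point algorithm [11] replaces $(\mathcal P)$ by subproblems with the strongly convex objectives

$$\tilde f_k(x)=f(x)+\frac1{2c_k}|x-x^k|^2 .$$

Zhu [14] showed that a fixed number of inner iterations per subproblem can suffice for linear convergence, and proposed the following scheme for singular problems.

**Inexact PPA with Steepest Descent Inner Loop** [14, Section 4]. Given $x^k$, take $m_k$ steepest descent steps with exact line search on $\tilde f_k$, beginning at $x^k$. Let $x^{k+1}$ be whichever of the first and last points so generated has the smaller value of $f$.

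In [14], $c_k$ and $m_k$ are constant, and conjugate gradient and BFGS inner loops are also suggested. The case $m_k=1$ is the method of Iusem and Svaiter [4]. The linear rate in [14] assumes that $\bar X$ is bounded and that, for some $\alpha>0$ and $r\ge1$,

$$\operatorname{dist}(x,\bar X)\le\alpha|\nabla f(x)|^r\quad\text{whenever }|\nabla f(x)|\text{ is sufficiently small}.\tag{1.1}$$

For a $C^2$ function on $\mathbb R^n$, these assumptions exclude a singular Hessian at the solution (Proposition 1). Thus it remains to decide whether some choice of proximal parameters, or some other inner loop, gives a linear rate on singular problems.

The mildest singular case for a sufficiently smooth function is growth of order four. If one assumes only this growth and a Lipschitz gradient, restarted accelerated methods take $O(\varepsilon^{-1/4})$ steps [12]. Davis, Drusvyatskiy and Jiang [3] used higher smoothness to obtain a local bound of $O(\log^2(1/\varepsilon))$ steps. They alternate runs of short gradient steps with Polyak steps, which use the optimal value. Davis and Drusvyatskiy [2] gave a short proof for convex functions with a unique minimizer. Related logarithmic factors occur in the work of Kelner et al. [5] on objectives with separated scales. To our knowledge, it has not been settled whether the second logarithm is necessary.

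We answer these questions for the following classes. For $M\ge1$, let $\mathcal F(M)$ consist of the pairs $(f,x^0)$ such that $f$ is convex and $C^3$, has a minimizer $\bar x$, satisfies $f(x^0)-f^*\le M$, and has the following properties with

$$S=\{x\mid f(x)\le\max\{f(x^0),f^*+1\}\}.$$

- **(A1)** On $S$, we have $\|D^2f\|\le M$ and $\|D^3f\|\le M$, and $D^3f$ is $M$-Lipschitz.
- **(A2)** On $S$, we have $f(x)-f^*\ge|x-\bar x|^4/M$.
- **(A3)** The spectrum of $H=\nabla^2f(\bar x)$ lies in $\{0\}\cup[1/M,M]$.

For $\nu\in(0,1]$, let $\mathcal F_\nu(M)$ be the subclass in which $f$ is $C^4$ and

- **(A4)** $\|D^4f(x)-D^4f(\bar x)\|\le M|x-\bar x|^\nu$ on $S$.

By compactness, a convex $C^4$ function on $\mathbb R^n$ with fourth-order growth near its unique minimizer belongs, with any $x^0$, to some $\mathcal F(M)$.

Section 2 contains preliminary estimates. In Section 3, we prove the main result: *no deterministic first-order method has a dimension-free bound better than $e^{-O(\sqrt k)}$ on $\mathcal F(M)$*, once $M$ exceeds an absolute constant. This lower bound also covers all three inner loops of [14]. In Section 4, we give one sequence $\{c_k\}$, independent of the problem, with which Zhu's scheme attains this order. In Section 5, we show that the steepest descent version does no better on quartic polynomials. In Section 6, we construct a first-order method that *converges linearly on $\mathcal F_\nu(M)$*. For this class it removes one logarithm from the bounds of [2, 3].

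In $\mathbb R^n$, our lower bounds concern the first $O(n)$ steps. Some such restriction is necessary in Section 3, since cutting plane methods converge linearly at a rate depending on $n$ [8]. We do not treat randomized methods in the oracle model, and we assume exact arithmetic.

## 2. Singular Hessian Matrices and Short Gradient Steps.

We begin by explaining why (1.1) must be given up. The next fact also follows from the results of Rebjock and Boumal [10]. It does not affect the nonsmooth or constrained results of [14].

**Proposition 1** (the growth condition excludes singularity). *Let $f$ be convex and $C^2$ on $\mathbb R^n$, with $\bar X$ nonempty and bounded. If (1.1) holds, then $\bar X$ is a single point, and the Hessian there is positive definite.*

*Proof.* Suppose $\bar X$ is not a single point. Choose $a,b\in\bar X$ at maximal distance and put $v=(b-a)/|b-a|$. The gradient vanishes on $[a,b]$, so $\nabla^2f(b)v=0$ and $\nabla f(b+\tau v)=o(\tau)$. But $\operatorname{dist}(b+\tau v,\bar X)=\tau$ for $\tau>0$, contrary to (1.1). If $\bar X=\{b\}$, a unit null vector of $\nabla^2f(b)$ gives the same contradiction. $\square$

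Now let $(f,x^0)\in\mathcal F(M)$. Unless stated otherwise, $C$ denotes a constant depending only on $M$, which may change from line to line. Let $P$ be the orthogonal projection onto $\ker H$, and put $Q=I-P$ and $T=D^3f(\bar x)$. We identify a multilinear form with one free argument with a vector, and one with two free arguments with an operator.

For $v\in\ker H$, the nonnegative function $x\mapsto D^2f(x)[v,v]$ vanishes at $\bar x$. Hence its gradient vanishes there:

$$T[v,v]=0\qquad(v\in\ker H).\tag{2.1}$$

For $x\in S$, write $z=x-\bar x$ and $g=\nabla f(x)$. By (2.1), $T[z,z]=T[z+Pz,Qz]$, so Taylor's formula gives

$$|g-Hz|\le M|z||Qz|+M|z|^3.\tag{2.2}$$

It also gives $D^2f(x)[Pv,Pv]\le\frac12M|z|^2|v|^2$ for every $v$. Since $D^2f(x)$ is positive semidefinite,

$$D^2f(x)[v,v]\le M|z|^2|v|^2+2M|Qv|^2.\tag{2.3}$$

Put $r_0=1/(6M^2)$. Since $f(x)-f^*\le M|z|^2/2$ on $S$, the set $S$ contains the ball of radius $r_0$ about $\bar x$.

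The following lemma is a dimension-free form of the mechanism in [2, 3].

**Lemma 2** (effect of short steps). *There is a constant $C_0\ge1$, depending only on $M$, with the following property. Let $0<s\le r_0$. Start within distance $s$ of $\bar x$, and take steps $x^+=x-\lambda\nabla f(x)$ with lengths $\lambda\in[1/(3M),1/M]$. Then $|z|$ never increases, and after at least $C_0\log(1/s)$ steps,*

$$|Qz|\le C_0s^3,\qquad |g|\le C_0s^3,\qquad |Qg|\le C_0s^4.\tag{2.4}$$

*Proof.* We have $z^+=(I-\lambda H')z$, where $H'$ is the mean Hessian on $[\bar x,x]$. As $0\preceq H'\preceq MI$, it follows that $|z^+|\le|z|$.

By (A3), $\|(I-\lambda H)Q\|\le1-2r_0$. Thus (2.2) yields

$$|Qz^+|\le(1-r_0)|Qz|+s^3.$$

After $2r_0^{-1}\log(1/s)$ or more steps, we therefore have $|Qz|\le Cs^3$, and then $|g|\le Cs^3$ by (2.2).

Finally, $g^+=(I-\lambda H'')g$, where $H''$ is the mean Hessian on $[x,x^+]$ and $\|H''-H\|\le Ms$. Hence

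$$|Qg^+|\le(1-r_0)|Qg|+s|g|.$$

A further $r_0^{-1}\log(1/s)$ or more steps give $|Qg|\le Cs^4$. $\square$

## 3. Lower Bound for First-Order Methods.

A *deterministic first-order method* computes $x^k$ from $x^0$ and the data $f(x^i),\nabla f(x^i)$, $i<k$. A *span sequence* is any sequence with

$$x^k=x^0-\sum_{i<k}a_{ki}\nabla f(x^i),\qquad a_{ki}\in\mathbb R.\tag{3.1}$$

Its coefficients may be chosen with full knowledge of $f$, so exact line searches are free. Listed in order, the inner iterates of Zhu's scheme form a span sequence for any $c_k$ and $m_k$. The same holds with conjugate gradient inner loops, and with BFGS inner loops initialized by a multiple of the identity.

As in [1, 8, 9], we build a function whose gradient reveals one coordinate at a time. We first construct one in which the link between coordinates $i-1$ and $i$ is exactly linear and exponentially weak. We then cancel that link and route it through $i$ well-conditioned auxiliary coordinates. Inserting quadratic chains into a chain is a device also used by Li et al. [7] for minimax problems. All constants in this section are absolute.

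Fix $J\in\{0,1,\dots\}\cup\{\infty\}$. Let $\mathcal T$ be a Hilbert space containing orthonormal vectors $e_j$, indexed by the integers $0\le j\le J$. They need not span $\mathcal T$. Write $t_j=\langle t,e_j\rangle$, and set

$$\rho_j=4^{-j},\qquad z^j=\sum_{i=0}^j\rho_ie_i,\qquad \bar t=\sum_{i=0}^J\rho_ie_i.$$

For $1\le j\le J$, let $\kappa_j=\frac4{15}\sum_{l=0}^{J-j}(-256)^{-l}$. Put $\kappa_{J+1}=0$ if $J$ is finite. Then

$$0<\kappa_j<\tfrac13,\qquad \kappa_j+\tfrac1{256}\kappa_{j+1}=\tfrac4{15}\qquad(1\le j\le J).\tag{3.2}$$

Define $q_0(w)=|w|^2$ and $q_j(w)=|w|^2-2\kappa_jw_{j-1}w_j$. These forms satisfy $\frac23|w|^2\le q_j(w)\le\frac43|w|^2$.

Fix two nondecreasing convex $C^\infty$ functions $\chi,\chi_0$ on $[0,\infty)$ such that

$$\chi=0\text{ on }[0,\tfrac14],\quad \chi'=1\text{ on }[\tfrac12,\infty),\qquad \chi_0(s)=s^2\text{ on }[0,\tfrac14],\quad\chi_0'=1\text{ on }[1,\infty).$$

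In particular, $\chi(s)\ge s-\frac12$. Let

$$\Phi_j(t)=\rho_j^4\,\chi\!\left(\frac{q_j(t-z^j)}{\rho_j^2}\right),\qquad 
\Phi_*(t)=\frac{\rho_J^4}{15}\,\chi_0\!\left(\frac{|t-\bar t|^2}{\rho_J^2}\right),\qquad 
\Psi=\Phi_*+\sum_{j=0}^J\Phi_j,$$

where $\Phi_*=0$ if $J=\infty$.

**Lemma 3** (a chain with weak linear links). *The function $\Psi$ is convex, and the following hold with constants independent of $J$.*

*(i) $\Psi$ is $C^3$, its second and third derivatives are bounded, and $D^3\Psi$ is Lipschitz. Its value, gradient and Hessian vanish at $\bar t$.*

*(ii) $\Psi(t)\ge\min\{r^2,r^4\}/C$, where $r=|t-\bar t|$.*

*(iii) If $t_j=0$, then $\Psi(t)\ge\rho_j^4/6$.*

*(iv) If $1\le i\le J$ and $t_l=0$ for all $l\ge i$, then*

$$\frac{\partial\Psi}{\partial t_i}(t)=-\beta_it_{i-1},\qquad \beta_i:=2\kappa_i\rho_i^2\in(0,16^{-i}).\tag{3.3}$$

*Proof.* Each term is a nondecreasing convex function of a convex quadratic, so $\Psi$ is convex. Since $|\bar t-z^j|\le\rho_j/\sqrt{15}<0.26\rho_j$, we have two regimes.

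- If $r\le\rho_j/8$, then $q_j(t-z^j)<\rho_j^2/4$, and $\Phi_j$ vanishes near $t$.
- If $r\ge2\rho_j$, then $q_j(t-z^j)\ge r^2/2$. Hence $\Phi_j$ is a quadratic polynomial near $t$, and $\Phi_j(t)\ge\rho_j^2r^2/4$.

The functions $\chi(q_j(w))$ and $\chi_0(|w|^2)$ are quadratic polynomials for $|w|\ge1$. Scaling therefore gives

$$\|D^m\Phi_j\|\le C\rho_j^{4-m},\qquad \|D^m\Phi_*\|\le C\qquad(m=2,3,4).$$

Every term has zero value, gradient and Hessian at $\bar t$. So the series and its first three derivatives converge uniformly on bounded sets, and $D^2\Psi$ and $D^3\Psi$ are bounded. Moreover, $D^4\Phi_j(t)\ne0$ requires $r/2<\rho_j<8r$, which holds for at most two indices $j$. The partial sums thus have uniformly bounded fourth derivatives, and $D^3\Psi$ is Lipschitz. This proves (i).

If $r\ge2$, then $\Phi_0(t)\ge r^2/4$. If $2\rho_j\le r\le8\rho_j$ for some $j\le J$, then $\Phi_j(t)\ge r^4/256$. The only other case with $r>0$ is that $J$ is finite and $r<2\rho_J$. There $\Phi_*(t)\ge r^4/C$, because $\chi_0(s)\ge s^2/C$ on $[0,4]$. This proves (ii).

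If $t_j=0$, then $q_j(t-z^j)\ge\frac23\rho_j^2$, which gives (iii).

In (iv), the terms $\Phi_j$ with $j<i$ contribute nothing, since $(t-z^j)_i=0$. For $j\ge i$ we have $t_j=0$, so $\chi'=1$ in $\Phi_j$. Likewise $\chi_0'=1$ in $\Phi_*$. Using $\sum_{j=i}^J\rho_j^2+\rho_J^2/15=\frac{16}{15}\rho_i^2$, with $\rho_\infty=0$, we get

$$\begin{aligned}
\frac{\partial\Psi}{\partial t_i}
&=-\tfrac{32}{15}\rho_i^3-2\kappa_i\rho_i^2(t_{i-1}-\rho_{i-1})+2\kappa_{i+1}\rho_{i+1}^3\\
&=8\rho_i^3\left(\kappa_i+\tfrac1{256}\kappa_{i+1}-\tfrac4{15}\right)-\beta_it_{i-1}.
\end{aligned}$$

Now apply (3.2). $\square$

For $1\le i\le J$, let $K_i$ be the $i\times i$ tridiagonal matrix with diagonal entries $3$ and adjacent entries $-1$. Then $I\preceq K_i\preceq5I$, and Cramer's rule gives $(K_i^{-1})_{1i}=1/\det K_i$. Put

$$b_i=\beta_i\det K_i,\qquad W_it=K_i^{-1}(t_{i-1}\epsilon_1+b_it_i\epsilon_i),$$

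where $\epsilon_1$ and $\epsilon_i$ are the first and last coordinate vectors of $\mathbb R^i$. The weakness of the links ensures that $0<b_i<(5/16)^i<1$. Consequently $W=(W_i)_i$ maps $\mathcal T$ into the Hilbert sum $\Xi=\bigoplus_{i=1}^J\mathbb R^i$ with norm at most $2$. With $K=\bigoplus_iK_i$, define on $\mathcal T\oplus\Xi$

$$f(t,\xi)=\Psi(t)+\tfrac12\langle K(\xi-Wt),\xi-Wt\rangle.\tag{3.4}$$

Order the coordinates as

$$(y_1,y_2,y_3,\dots)=(t_0,\ \xi^1_1,\ t_1,\ \xi^2_1,\xi^2_2,\ t_2,\ \dots).$$

Thus $t_j$ occupies position $(j+1)(j+2)/2$.

**Lemma 4** (the lengthened chain). *There is an absolute constant $M_0$ such that $(f,0)\in\mathcal F(M_0)$, with $f^*=0$. Moreover, for every $k\ge0$,*

$$y_l=0\ \text{ for all }l>k\quad\Longrightarrow\quad \partial f/\partial y_l=0\ \text{ for all }l>k+1.\tag{3.5}$$

*Proof.* The minimizer is $\bar x=(\bar t,W\bar t)$. Lemma 3(i) gives (A1) and $f(0)\le C$. By Lemma 3(ii), both $r=|t-\bar t|$ and $|\xi-Wt|$ are bounded on $S$ by an absolute constant. Since $|x-\bar x|\le3r+|\xi-Wt|$, we obtain $|x-\bar x|^4\le Cf(x)$ on $S$. This is (A2).

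Let $E(t,\xi)=\xi-Wt$. Then $H=E^*KE$. Its nonzero spectrum is that of $K^{1/2}(I+WW^*)K^{1/2}$, which lies in $[1,25]$. This is (A3).

The $i$-th block of the quadratic term in (3.4) equals

$$\tfrac12\langle K_i\xi^i,\xi^i\rangle-t_{i-1}\xi^i_1-b_it_i\xi^i_i
+\tfrac12(K_i^{-1})_{11}t_{i-1}^2+\tfrac12b_i^2(K_i^{-1})_{ii}t_i^2+\beta_it_{i-1}t_i.$$

All terms but the last couple only equal or adjacent coordinates in our ordering. Under the hypothesis of (3.5), they contribute nothing to $\partial f/\partial y_l$ for $l>k+1$. This settles the case where $y_l$ is a $\xi$-coordinate. If $y_l=t_i$, the last terms contribute $\beta_it_{i-1}$ in total, which cancels (3.3). $\square$

**Theorem 5** (lower bound on $\mathcal F(M_0)$). *Let $\mathcal H$ have dimension $n$, where $2\le n\le\infty$. For each deterministic first-order method started at $0$, there is $(f,0)\in\mathcal F(M_0)$ such that*

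$$f(x^k)-f^*\ge\tfrac16e^{-8\sqrt k}\qquad\text{for all integers }0\le k\le n/6.\tag{3.6}$$

*There is also a single such $f$ for which (3.6) holds for every span sequence started at $0$. If $n$ is finite, these functions are $C^\infty$.*

*Proof.* If $n$ is finite, take the largest $J$ with $(J+1)(J+2)\le n$. The number $d=(J+1)(J+2)/2$ of coordinates $y_l$ then satisfies $n/6<d\le n/2$, and $f$ is $C^\infty$. If $n=\infty$, take $J=d=\infty$. Any choice of orthonormal axes $u^l\in\mathcal H$ for the coordinates $y_l$ defines a copy of (3.4). Here $\mathcal T$ is the orthogonal complement of the $\xi$-axes.

For a span sequence, (3.5) and induction give

$$\langle x^k,u^l\rangle=0\qquad(l>k).\tag{3.7}$$

For a deterministic method, we enforce (3.7) by choosing the axes as the method runs. Once $x^k$ is known, with $k<d$, choose $u^{k+1}$ orthogonal to $u^1,\dots,u^k,x^1,\dots,x^k$. This is possible since $2k<n$. The component of $x^k$ orthogonal to all the axes will be $x^k-\sum_{l\le k}\langle x^k,u^l\rangle u^l$, and $f$ depends on that component only through its norm. By (3.5), $f(x^k)$ and $\nabla f(x^k)$ are therefore determined by $x^k$ and $u^1,\dots,u^{k+1}$. Later choices do not change these answers, so the construction is consistent.

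Given $k<d$, let $j$ be the least index with $(j+1)(j+2)/2>k$. Then $j\le J$ and $j\le\sqrt{2k}$. By (3.7), the coordinate $t_j$ of $x^k$ is zero. Lemma 3(iii) gives

$$f(x^k)\ge\tfrac16\,256^{-\sqrt{2k}}\ge\tfrac16e^{-8\sqrt k}.\qquad\square$$

## 4. An Optimal Choice of the Proximal Parameters.

The choice of the proximal parameter is one of the issues raised in [14]. Here we give a choice that is optimal in order on $\mathcal F(M)$. It follows the pattern of short and long steps in [3], but uses neither $f^*$ nor $M$.

**Inexact PPA with Preassigned Parameters.** Use the scheme of Section 1 with $m_k=1$, $c_0=1$, and, for $j=1,2,\dots$,

$$c_k=\begin{cases}1/\gcd(j,2^j)&\text{if }(j-1)^2<k<j^2,\\[2pt] 2^j&\text{if }k=j^2.\end{cases}\tag{4.1}$$

We call the iterations with $(j-1)^2<k\le j^2$ *round $j$*.

**Theorem 6** (rate with preassigned parameters). *For each $M\ge1$ there are $C,a>0$ such that, for every $(f,x^0)\in\mathcal F(M)$ in any dimension, this algorithm satisfies*

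$$f(x^k)-f^*\le Ce^{-a\sqrt k}\qquad(k\ge0).$$

*Proof.* Consider one iteration from $x$, with parameter $c$ and $g=\nabla f(x)\ne0$. Its step length $\lambda^*$ minimizes

$$\varphi(\lambda)=f(x-\lambda g)+\lambda^2|g|^2/(2c).$$

Since $\varphi'(0)=-|g|^2$ and $\varphi''\ge|g|^2/c$, we have $\lambda^*\le c$. Also $f\le f(x)$ along the step. If $\varphi''\le\Gamma$ on $[0,\lambda^*]$, then

$$\lambda^*\ge|g|^2/\Gamma,\qquad f(x^+)\le f(x)-|g|^4/(2\Gamma).\tag{4.2}$$

We may always take $\Gamma=(M+1/c)|g|^2$.

By (A2), $|x-\bar x|\le\sqrt M$ on $S$. Convexity then gives $|g|\ge(f(x)-f^*)/\sqrt M$. The last step of each round has $c\ge1$, so it lowers $f$ by at least $(f(x)-f^*)^2/C$. Hence $f-f^*\le C/j$ after round $j$.

Let $G$ be the power of two with $M\le G<2M$. Call round $j$ *good* if $j\equiv G\pmod{2G}$. The first $2j-2$ steps of a good round have $c=1/G$, so their lengths lie in $[1/(3M),1/M]$.

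Suppose a good round $j$ starts with $f-f^*\le s^4/M$, where

$$0<s\le r_0,\qquad 2j-2\ge C_0\log(1/s),\qquad 2^j\ge s^{-2}.\tag{4.3}$$

We claim that it ends with $f-f^*\le(1-\theta)s^4/M$, where $\theta\in(0,\frac12]$ depends only on $M$.

By (A2), the whole round stays within distance $s$ of $\bar x$. Before its last step, (2.4) holds. If $f-f^*\le s^4/(2M)$ at that point, we are done. Otherwise, convexity gives $|g|\ge s^3/(2M)$. By (2.3) and (2.4), along the last step,

$$\varphi''\le Ms^2|g|^2+2M|Qg|^2+s^2|g|^2\le Cs^8.$$

Now (4.2) gives a decrease of at least $s^4/C$, which proves the claim.

Decrease $\theta$, if necessary, so that $\theta\le1/C_0$. Put $s_i=r_0(1-\theta)^{i/4}$. Then

$$C_0\log(1/s_i)\le C_0\log(1/r_0)+i,\qquad s_i^{-2}\le2^ir_0^{-2}.$$

Choose a good $j_0$, depending only on $M$, so large that round $j_0$ starts with $f-f^*\le r_0^4/M$ and (4.3) holds for $(j_0,s_0)$. Then (4.3) holds for $(j_0+2Gi,s_i)$ for all $i$. By induction, round $j_0+2Gi$ starts with $f-f^*\le(1-\theta)^ir_0^4/M$. The values of $f$ never increase, and round $j$ ends with iteration $j^2$. The bound follows. $\square$

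**Corollary 7** (optimality). *Fix $M\ge M_0$. As $\varepsilon\to0$, the worst-case number of iterations that the choice (4.1) needs to reach $f-f^*\le\varepsilon$, over $\mathcal F(M)$ and all dimensions, is $\Theta(\log^2(1/\varepsilon))$. No span sequence and no deterministic first-order method improves this order.*

*Proof.* Combine Theorems 5 and 6. $\square$

## 5. Lower Bound on a Quartic Polynomial.

The functions of Section 3 do not satisfy (A4) with a uniform constant. We show next that extra smoothness does not help the steepest descent version of the inexact PPA.

Call a span sequence *conic* if all $a_{ki}\ge0$ in (3.1). Gradient descent with nonnegative step lengths, including the methods of [2, 3], generates conic sequences. So do the inner iterates of the scheme in Section 1, for all $c_k$ and $m_k$. Indeed, strong convexity bounds each exact step length $\lambda$ by $c_k$, and the inner step is

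$$w^+=(1-\lambda/c_k)w+(\lambda/c_k)x^k-\lambda\nabla f(w).$$

These inner iterates also satisfy $f(w)\le f(x^k)\le f(x^0)$.

Identify $\ell^2$ with $L^2[1,2]\oplus L^2[1,2]$, and let $\Lambda$ be multiplication by the variable $\tau\in[1,2]$. Define

$$f(u,v)=\tfrac12\langle\Lambda u,u\rangle+\tfrac14\langle\Lambda v,v\rangle^2,\qquad x^0=(s,s),\tag{5.1}$$

where $s\in(0,\frac12]$ is regarded as a constant function. This is a convex quartic polynomial with $f^*=0$ and $H=\Lambda\oplus0$. The pair belongs to $\mathcal F_1(M_1)$ for an absolute constant $M_1$.

**Theorem 8** (lower bound for conic sequences). *Let $\{x^k\}$ be a conic sequence for (5.1).*

*(i) There are no constants $A,a>0$ such that $f(x^k)\le Ae^{-ak}$ for all $k$.*

*(ii) Fix $k\ge49$ and take $s=\frac12e^{-\sqrt k}$. Suppose that $f(x^i)\le f(x^0)$ for all $i\le k$, or that $|x^i|\le|x^0|$ for all $i\le k$. Then $f(x^k)\ge e^{-110\sqrt k}$. The same holds for a polynomial of the form (5.1) on $\mathbb R^{2k+2}$.*

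*Proof.* Write $\|\cdot\|$ for the norm of $L^2[1,2]$, and $[p]$ for the sum of the absolute values of the coefficients of a polynomial $p$. The three-term recurrence for the Legendre polynomials $L_j$ gives $[L_j(2\tau-3)]\le11^j$. Expanding in the orthonormal basis $\sqrt{2j+1}\,L_j(2\tau-3)$, we obtain

$$[p]\le(d+1)11^d\|p\|\le22^d\|p\|\qquad(\deg p\le d).\tag{5.2}$$

Write $x^i=(u^i,v^i)$ and $q_i=\langle\Lambda v^i,v^i\rangle$, so that $\nabla f(x^i)=(\Lambda u^i,q_i\Lambda v^i)$. By induction, $u^k=sp_k$ and $v^k=sr_k$, where

$$p_k=\sum_{j=0}^k\alpha_{kj}(-\tau)^j,\qquad r_k=\sum_{j=0}^k\beta_{kj}(-\tau)^j,\qquad\alpha_{k0}=\beta_{k0}=1,$$

$$\alpha_{k,j+1}=\sum_{j\le i<k}a_{ki}\alpha_{ij},\qquad \beta_{k,j+1}=\sum_{j\le i<k}a_{ki}q_i\beta_{ij}.$$

Suppose $q_i\le\bar q_i$ for $i<k$, with $\{\bar q_i\}$ nonincreasing. Since all $a_{ki}\ge0$, another induction gives

$$0\le\beta_{kj}\le\bar q_0\cdots\bar q_{j-1}\,\alpha_{kj}.$$

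Take $d$ with $\bar q_d\le1$, and split $r_k$ after degree $d$. The lower part has constant coefficient $1$, so its norm is at least $22^{-d}$ by (5.2). The upper part is bounded on $[1,2]$ by $2^k\bar q_0\cdots\bar q_d\,[p_k]$. Therefore

$$\|r_k\|\ge22^{-d}-44^k\,\bar q_0\cdots\bar q_d\,\|p_k\|,\qquad f(x^k)\ge\tfrac14s^4\|r_k\|^4.\tag{5.3}$$

Suppose the bound in (i) held. Then $\|p_k\|$ would be bounded, and we could take $\bar q_i=2\sqrt A\,e^{-ai/2}$. With $d=\lceil5\sqrt{k/a}\,\rceil$, the subtracted term in (5.3) is at most $e^{-2k+O(\sqrt k)}$. Hence $f(x^k)\ge e^{-O(\sqrt k)}$ for large $k$, a contradiction.

In (ii), we have $f(x^0)\le s^2$ and $|x^0|^2=2s^2$. Either hypothesis gives $q_i\le2s=e^{-\sqrt k}$ and $\|p_k\|\le\sqrt2$. Take $d=\lceil8\sqrt k\,\rceil$. Since $\log22\le\sqrt k/2$ and $\log44\le4$,

$$22^d\,44^k\,e^{-(d+1)\sqrt k}\sqrt2\le\sqrt2\,e^{-\sqrt k}\le\tfrac12.$$

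So $\|r_k\|\ge\frac12\,22^{-d}$, and (5.3) gives $f(x^k)\ge2^{-10}e^{-4\sqrt k}22^{-4d}\ge e^{-110\sqrt k}$.

For the last assertion, replace Lebesgue measure on $[1,2]$ by the Gauss quadrature rule with $k+1$ nodes. It integrates polynomials of degree at most $2k+1$ exactly, so the proof is unchanged. $\square$

In particular, for (5.1) and any bounded sequence $\{m_k\}$, no choice of $\{c_k\}$ makes the outer values of the scheme in Section 1 converge linearly. Otherwise its inner values would converge linearly too, contrary to (i).

## 6. Linear Convergence under a Hölder Fourth Derivative.

We finish by showing that a linear rate can be attained on $\mathcal F_\nu(M)$. The method adds second differences of the gradient to the equation $\nabla f=0$. This introduces negative coefficients, which Theorem 8 shows to be necessary in a span sequence.

Using derivatives along null directions to remove a singularity is the idea behind deflation [6] and $p$-regularity theory [13]. Here those directions must be found from gradients alone, and their number must not depend on the dimension of $\ker H$.

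Let $0<\rho\le r_0$. A *relaxation* consists of $\lceil2C_0\log(1/\rho)\rceil$ gradient steps of length $1/M$. Lemma 2 applies to it for every $s\in[\rho^2,r_0]$. A *contraction* is a relaxation followed by the step $x^+=x-\gamma|g|^{-2/3}g$, which is omitted if $g=0$. This step plays the role of the Polyak step in [2].

**Lemma 9** (one contraction). *There are $\gamma,b\in(0,1)$, depending only on $M$, such that on $\mathcal F(M)$ a contraction started within distance $s\in[\rho^2,r_0]$ of $\bar x$ ends within distance $(1-b)s$.*

*Proof.* After the relaxation, $r=|z|\le s$ and $|g|\le C_0s^3$. We may assume $g\ne0$. Convexity and (A2) give $\langle g,z\rangle\ge r^4/M$, so

$$|z^+|^2\le r^2-\frac{2\gamma r^4}{MC_0^{2/3}s^2}+\gamma^2C_0^{2/3}s^2.$$

For small $\gamma$, the right side increases with $r\in[0,s]$, and its value at $r=s$ is a fixed fraction, less than one, of $s^2$. $\square$

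Put $\mu=\nu/10$ and $L=\lceil M^2\rceil$. Let $\delta\in(0,1/(2L)]$ be a constant to be chosen, and let $\ell$ be the least integer with $(1-b)^\ell\le\delta$. For a unit vector $h$, define

$$\Delta_h(y)=\rho^{-2}\big(\nabla f(y+\rho h)-2\nabla f(y)+\nabla f(y-\rho h)\big).$$

**Second-Difference Algorithm (one epoch).** Given $x$ and $\rho$, perform the following trial for $j=1,\dots,L$.

*Step 1.* Starting at $y=x$, repeat $N=\lceil2M\delta^{-1}\log(1/\rho)\rceil$ times

$$y:=y-\frac1{2M}\Big(\nabla f(y)+\delta\sum_{i<j}\Delta_{h_i}(y)\Big).\tag{6.1}$$

*Step 2.* Apply a relaxation to $y$, obtaining $u$.

*Step 3.* Apply $\ell$ contractions and then a relaxation to $u$, obtaining $v$.

*Step 4.* If $|u-v|\le\rho^{1+\mu}$, end the epoch and return $u$. Otherwise the trial *fails*, and we set $h_j=(u-v)/|u-v|$.

**Lemma 10** (progress in one epoch). *There are $\delta,\rho_0>0$, depending only on $M$ and $\nu$, with the following property. If $(f,x^0)\in\mathcal F_\nu(M)$ and $|x-\bar x|\le\rho\le\rho_0$, then the epoch returns a point within distance $\rho^{1+\mu/2}$ of $\bar x$. All its gradients are evaluated within distance $3\rho^{1-\mu}$ of $\bar x$.*

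*Proof.* Translate so that $\bar x=0$, and put $R=D^4f(0)$. By (A1), $\|R\|\le M$. We first choose $\delta$ small in terms of $M$ and $\nu$. We then choose $\rho_0$ small enough that the strict gaps between exponents below absorb all constants and logarithms.

We prove by induction that each failed trial $j$ yields a unit vector $\bar h_j\in\ker H$ with

$$|h_j-\bar h_j|\le\rho^{1+4\mu},\qquad \sum_{i<j}R[\bar h_i,\bar h_i,\bar h_j,\bar h_j]\le2.\tag{6.2}$$

Assume this for the trials before $j$. Define the self-adjoint operators

$$B=\sum_{i<j}R[\bar h_i,\bar h_i],\qquad A=H+\delta B,\qquad E=I-\frac{A}{2M}.$$

Then $\|B\|\le LM$ and $\|A\|\le2M$.

First, we bound the powers of $E$. For $w\in\ker H$, (2.1) and convexity give

$$0\le D^2f(\sigma\bar h_i)[w,w]=\tfrac12\sigma^2R[\bar h_i,\bar h_i,w,w]+o(\sigma^2).$$

Thus $PBP\succeq0$. For every $w\in\mathcal H$, it follows that

$$\langle Aw,w\rangle\ge|Qw|^2/M-2\delta LM|w||Qw|\ge-\delta^2L^2M^3|w|^2.$$

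Since $N\le4M\delta^{-1}\log(1/\rho)$, a sufficiently small $\delta$ gives

$$\|E^m\|\le\rho^{-2\delta L^2M^3}\le\rho^{-\mu}\qquad(0\le m\le N).\tag{6.3}$$

Second, we compare Step 1 with multiplication by $E$. By (A4) and the symmetry of the weight,

$$\begin{aligned}
\Delta_h(y)&=\int_{-1}^1(1-|\sigma|)\,D^3f(y+\sigma\rho h)[h,h]\,d\sigma\\
&=T[h,h]+R[h,h,y]+O\big((|y|+\rho)^{1+\nu}\big).
\end{aligned}$$

We have $T[\bar h_i,\bar h_i]=0$, $|\nabla f(y)-Hy|\le M|y|^2/2$, and $(1-\mu)(1+\nu)\ge1+4\mu$. By (6.2), as long as $|y|\le2\rho^{1-\mu}$, the update (6.1) therefore differs from $Ey$ by at most $C\rho^{1+4\mu}$. Using (6.3), induction shows that the iterates $y^m$ of Step 1 satisfy

$$|y^m-E^mx|\le CN\rho^{1+3\mu}\le\rho^{1+2\mu},\qquad |y^m|\le2\rho^{1-\mu}.$$

By Lemmas 2 and 9, Steps 2 and 3 also remain in the ball of radius $2\rho^{1-\mu}$. This gives the assertion about the evaluation points.

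Let $w$ be the projection of $E^Nx$ onto the spectral subspace of $A$ for $(-\infty,\delta]$. The remaining component has norm at most $(1-\delta/(2M))^N\rho\le\rho^2$. So $|y^N-w|\le2\rho^{1+2\mu}$. From $\langle Aw,w\rangle\le\delta|w|^2$, $H\succeq0$ and (A3), we obtain

$$\langle Bw,w\rangle\le|w|^2,\qquad |Qw|\le C\sqrt\delta\,|w|.\tag{6.4}$$

Third, we examine Steps 2–4. Since $PH=0$, each gradient step in Step 2 changes the $P$-component by at most $2\rho^{2-2\mu}$. Together with Lemmas 2 and 9, this gives

$$|Qu|+|Qv|\le C\rho^{3-3\mu},\qquad |u-Pw|\le4\rho^{1+2\mu},\qquad |v|\le\max\{\delta|u|,\rho^2\}.\tag{6.5}$$

If the test in Step 4 succeeds, the last inequality yields $|u|\le2\rho^{1+\mu}\le\rho^{1+\mu/2}$, as required.

Suppose the trial fails. Then $|Qh_j|\le C\rho^{2-4\mu}$. Since $\mu\le1/10$, the vector $\bar h_j=Ph_j/|Ph_j|$ satisfies the first inequality of (6.2). Failure also implies $|u|\ge\frac12\rho^{1+\mu}$. By (6.5), both $|v|$ and $|u-Pw|$ are then at most $\delta|u|$. In particular, $0<|u|\le2|w|$. With (6.4), we get

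$$|(u-v)-w|\le C\sqrt\delta\,|w|,\qquad\text{and hence}\qquad \big|\bar h_j-w/|w|\big|\le C\sqrt\delta.$$

Thus $\langle B\bar h_j,\bar h_j\rangle\le1+C\sqrt\delta\le2$ for small $\delta$. This completes the induction.

Finally, we show that not all $L$ trials can fail. For $\zeta\in\ker H$, Taylor's formula, (2.1) and (A2) give $R[\zeta,\zeta,\zeta,\zeta]\ge24|\zeta|^4/M$. Average this over all choices of signs in $\zeta=\sum_{j=1}^L\pm\bar h_j$. The mean of $|\zeta|^2$ is $L$, so the mean of $|\zeta|^4$ is at least $L^2$. By (6.2),

$$\frac{24L^2}M\le\sum_jR[\bar h_j,\bar h_j,\bar h_j,\bar h_j]+6\sum_{i<j}R[\bar h_i,\bar h_i,\bar h_j,\bar h_j]\le LM+12L.$$

This gives $24L\le13M^2$, contradicting $L\ge M^2$. $\square$

**Theorem 11** (dimension-free linear convergence). *For every $M\ge1$ and $\nu\in(0,1]$, there are a deterministic first-order method and constants $C,a>0$, all depending only on $M$ and $\nu$, with the following property. For every $(f,x^0)\in\mathcal F_\nu(M)$ in any dimension, the successive points $x^k$ at which the method evaluates the gradient satisfy*

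$$|x^k-\bar x|\le Ce^{-ak}\qquad(k\ge0).$$

*Proof.* Here $C$ may also depend on $\nu$. Begin with gradient steps of length $1/M$. They remain in $S$, and each lowers $f$ by at least $|g|^2/(2M)$. As in the proof of Theorem 6, $f-f^*\le C/k$ after $k$ such steps. By (A2), a number of steps depending only on $M$ and $\nu$ brings the iterate within distance $\rho_0$ of $\bar x$.

Now run successive epochs, starting with $\rho=\rho_0$ and replacing $\rho$ by $\rho^{1+\mu/2}$ after each one. Lemma 10 applies to all of them. An epoch uses at most $C\log(1/\rho)$ gradients, and these bounds grow geometrically. Hence, if evaluation $k$ belongs to the epoch with parameter $\rho$, then $k\le C\log(1/\rho)$. Since $|x^k-\bar x|\le3\rho^{1-\mu}$, the result follows. $\square$
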